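# Approximability of Heteroscedastic Probabilistic PCA: A Factor-Four Algorithm and a Sharp Strength Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Data pooled from sources of different quality are often modeled by heteroscedastic probabilistic PCA, in which the noise variance depends on the sample. With one noise level, an eigendecomposition maximizes the likelihood. With several, the known guarantees for the likelihood need assumptions on the data. In this paper, we determine how well the log-likelihood gain over pure noise can be approximated in polynomial time on arbitrary data. We give a deterministic $(4+\epsilon)$-approximation for every rank and every number of groups, provided that an explicit index of the noise variances is at most one. For every nonconstant noise profile, we then identify a critical signal strength $\lambda_c$. Fitting $k$ factors of strength at least $\lambda_0$ admits a constant-factor approximation if $\lambda_0\ge\lambda_c$, and is NP-hard to approximate within $k^{1-\epsilon}$ if $\lambda_0<\lambda_c$. In neither case is there an approximation scheme, unless P = NP. For two groups of equal size and unrestricted strengths, the best ratio jumps from a constant to $k^{1-o(1)}$ when the ratio of the noise variances passes $1+\sqrt2$.

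## 1 Introduction

Principal component analysis (PCA) is a basic method for learning low-dimensional representations. Its probabilistic version models a sample as a low-rank Gaussian signal plus isotropic noise. Although the likelihood is nonconcave, it is maximized by the leading eigenvectors of the sample covariance (Tipping & Bishop, 1999).

Many data sets combine precise measurements with noisy ones. Heteroscedastic probabilistic PCA accounts for this by giving each group of samples its own noise variance (Hong et al., 2019; 2021). The likelihood is then maximized by iterative methods. These can be certified or analyzed when the group covariances nearly commute, or when the data are drawn from the model (Gilman et al., 2022; Wang et al., 2023; 2026).

These results leave open what remains of the Tipping–Bishop guarantee on arbitrary data. In particular, they do not say whether any efficient algorithm can obtain a fixed fraction of the best possible improvement in log-likelihood.

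This paper answers that question for every noise profile. The answer is determined by the minimizer of one scalar function of the noise variances and group sizes.

### Our Contribution

1) We give a deterministic algorithm that obtains a $1/(4+\epsilon)$ fraction of the optimal gain whenever the average of $(v_{\max}/v-1)^2$ over the samples is at most one, where $v$ is a sample's noise variance. The constant does not depend on the dimension, the rank, the number of groups or the data. For other profiles the same guarantee holds with an explicit additive loss.

2) We identify the exact signal strength at which constant-factor approximation becomes impossible. Below it, the problem is as hard to approximate as maximum independent set, already with two groups. We also show that every nonconstant profile rules out an approximation scheme, even when the signal strengths are given.

3) When the noise variances are estimated together with the factors, we prove hardness within $k^{1-\epsilon}$ for all fixed proportions of two or more groups.

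### Related Work

**Heteroscedastic PCA:** Hong et al. (2019) studied maximum likelihood with known variances, and Hong et al. (2021) estimated the variances as well. Hong et al. (2023) derived asymptotically optimal sample weights for weighted PCA. The closest work to ours is Gilman et al. (2022). They fix the signal strengths, give a semidefinite relaxation, and prove it tight for nearly jointly diagonalizable instances. For fixed strengths and data drawn from the model, Wang et al. (2023) analyzed a generalized power method and Wang et al. (2026) studied the landscape. Scalar variance-component likelihoods are known to be multimodal in some cases (Gross et al., 2012).

**Orthogonality constraints:** Approximation algorithms for quadratic problems over contractions or orthogonal matrices were given by Nemirovski (2007) and Naor et al. (2014), and hardness results by Briët et al. (2017). Our problem has indefinite forms, variable strengths and exact orthogonality. Our lower bounds must also be built from only two covariance matrices. Entrywise weighted low-rank approximation is NP-hard (Gillis & Glineur, 2011), but weights that depend only on the sample make that problem solvable by a singular value decomposition.

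**Techniques:** Our algorithm uses the upper barrier of Batson et al. (2012) and a special case of the operator Jensen inequality of Hansen & Pedersen (1982). Encoding graphs by orthogonality goes back to Lovász (1979). One reduction uses a group's spectral gap to control approximately commuting matrices, as in the theory of quantum expanders (Harrow, 2008).

**Notation:** The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For a symmetric matrix $M$, $\mathrm{Tr}_k(M)$ is the sum of its $k$ largest eigenvalues. We write $t_+=\max\{t,0\}$.

## 2 Models with Factors of Arbitrary Strength

There are $n$ samples in $\mathbb R^d$, divided into $L$ groups. Group $g$ contains a fraction $\pi_g>0$ of the samples and has second-moment matrix $S_g\succeq0$. Its samples are modeled as $\mathcal N(0,FF^\top+v_gI)$, where $F\in\mathbb R^{d\times k}$ and $k\le d$. Up to an additive constant and a factor $n/2$, the log-likelihood is

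$$\mathcal L(F,v)=-\sum_g\pi_g\Big[\log\det(FF^\top+v_gI)+\mathrm{Tr}\big(S_g(FF^\top+v_gI)^{-1}\big)\Big].$$

We call $(\pi,v)$ the *profile* and take it as known until Section 4. The *gain* of $F$ is

$$\Phi(F):=\mathcal L(F,v)-\mathcal L(0,v).$$

Thus $n\max_F\Phi(F)$ is the likelihood-ratio statistic against pure noise. The gain does not depend on the unit of measurement, so we normalize $v_1=\max_gv_g=1$.

The nonzero eigenvalues of $FF^\top$ are the *strengths* of $F$. For a floor $\lambda_0\ge0$, let $\mathrm{OPT}_k(\lambda_0)$ be the supremum of $\Phi$ over matrices whose strengths are all at least $\lambda_0$. Ordinary maximum likelihood is the case $\lambda_0=0$.

All inputs are rational. A *$\rho$-approximation* returns a feasible $F$ with $\Phi(F)\ge\mathrm{OPT}_k(\lambda_0)/\rho-\zeta$, in time polynomial in the input size and $\log(1/\zeta)$. The tolerance $\zeta$ accounts for numerical error.

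It is convenient to represent a strength $\lambda$ by $x=\lambda/(1+\lambda)\in[0,1)$. We write $x_0$ for the value corresponding to $\lambda_0$. Define

$$a_g=\frac1{v_g}-1,\qquad T_g=\frac{\pi_g}{v_g^2}S_g,\qquad \kappa=\sum_g\pi_ga_g^2,$$

$$c(x)=\sum_g\pi_g\log(1+a_gx)-\log(1-x),\qquad A(x)=\sum_g\frac{x}{1+a_gx}\,T_g-c(x)I.$$

Finally, let $m(x)=c(x)/x$, with $m(0)=c'(0)$.

**Proposition 1 (Form of the gain).** *If $FF^\top=\sum_{i=1}^k\lambda_iu_iu_i^\top$ with orthonormal $u_i$, then*

$$\Phi(F)=\sum_{i=1}^ku_i^\top A(x_i)u_i,\qquad x_i=\frac{\lambda_i}{1+\lambda_i}.\tag{1}$$

*The function $m$ is positive, satisfies $m''>0$, and has a unique minimizer $x_c\in[0,1)$. Moreover, $x_c=0$ if and only if $\kappa\le1$.*

We call $\lambda_c=x_c/(1-x_c)$ the *critical strength*. In the original units,

$$\lambda_c=\arg\min_{\lambda\ge0}\ \Big(1+\frac{v_{\max}}{\lambda}\Big)\sum_g\pi_g\log\Big(1+\frac{\lambda}{v_g}\Big).$$

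With one noise level, all the matrices $A(x)$ have the same eigenvectors. With several, factors of different strengths prefer different directions, and these directions need not be orthogonal. Since $A(x)$ is indefinite, orthogonalizing them can destroy their gain. The following result shows that a constant fraction can be kept when $\kappa\le1$.

**Theorem 1 (Factor-four algorithm).** *There is a deterministic algorithm which, given any profile, any data and $\epsilon,\zeta\in(0,1)$, returns $F\in\mathbb R^{d\times k}$ with*

$$\Phi(F)\ \ge\ \frac{\mathrm{OPT}_k(0)-\tfrac k6(\kappa-1)_+^3}{4(1+\epsilon)}-\zeta .$$

*Its running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\zeta)$.*

To describe the algorithm, let $\bar A(x)$ be $A(x)$ with $c(x)$ replaced by $\bar c(x)=\max\{c(x),c'(0)x\}$. When $\kappa\le1$, we have $\bar A=A$. Let $\mathcal G=\{(1+\epsilon)^{-j}:1\le j\le J\}$, where $J\ge1$ is the least integer with $(1+\epsilon)^{-J}k\sum_g\mathrm{Tr}(T_g)\le\zeta$.

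1. Set $B_0=0$ and $s_j=\frac12+\frac j{2k}$ for $j=0,\dots,k$.
2. For $j=1,\dots,k$, form
$$R_j=(s_jI-B_{j-1})^{-1},\qquad K_j=R_j+\frac{2k\,R_j^2}{\mathrm{Tr}_k(R_j^2)}.$$
Choose $(x_j,z_j)$ to maximize $z^\top\bar A(x)z$ over $x\in\mathcal G$ and $z^\top K_jz\le1$. Set $B_j=B_{j-1}+z_jz_j^\top$.
3. Set $X=\sum_jx_jz_jz_j^\top$, and return $F$ with $FF^\top=X(I-X)^{-1}$.

Each round solves $J$ generalized eigenvalue problems. The vectors $z_j$ need not be orthogonal. The metrics $K_j$ enforce only that $\sum_jz_jz_j^\top\prec I$, and convexity of $\bar c$ then ensures that the last step loses no gain.

## 3 Models with a Lower Bound on the Strengths

We now consider a general floor $\lambda_0$. At or above the critical strength, one eigendecomposition suffices for a constant factor.

**Proposition 2 (Weighted PCA above the threshold).** *Suppose $\lambda_0\ge\lambda_c$ and $\lambda_0>0$. Among the $k$ leading eigenvectors of $A(x_0)$, keep those with positive eigenvalue, and give each strength $\lambda_0$. The resulting gain is at least $\mathrm{OPT}_k(\lambda_0)/(1+1/\lambda_0)$.*

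This is PCA with sample weights proportional to $1/(v_g(v_g+\lambda_0))$, which are the weights of Hong et al. (2023).

For the lower bounds, we show that two covariance matrices can make the likelihood favor a prescribed union of subspaces. A *subspace system* is a rational symmetric $d\times d$ matrix $\Gamma$, partitioned into $r\times r$ blocks, with identity diagonal blocks and $\frac12I\preceq\Gamma\preceq\frac32I$. Write $W=\Gamma^{1/2}=[W_1,\dots,W_r]$. Each $W_\beta$ has orthonormal columns, and $W_\beta^\top W_{\beta'}=\Gamma_{\beta\beta'}$. Let $V_\beta$ be the column space of $W_\beta$, and put

$$q(u)=\min_\beta\mathrm{dist}(u,V_\beta).$$

Call a rational $\nu\ge0$ *admissible* if $\nu/x+m(x)$ has its minimizer in $(x_0,1)$. Every sufficiently large $\nu$ is admissible. The value $\nu=0$ is admissible exactly when $\lambda_0<\lambda_c$.

**Proposition 3 (Encoding a subspace system).** *Fix a profile with at least two distinct variances, a floor $\lambda_0$ and an admissible $\nu$. There are constants $b>0$, $\underline x\in(0,1)$ and an integer $C\ge1$ with the following property.*

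*Given a subspace system and rationals $\omega\in(0,1]$, $\eta\in[0,1]$ and $0<\delta\le\omega/(Cr^3)$, one can compute in polynomial time rational data with $\|S_g\|\le C$ and rationals $x^{(1)},\dots,x^{(r)}\in(\max\{x_0,\underline x\},1)$ such that, for every unit vector $u$:*

1. *if $u\in V_\beta$ and $x=x^{(\beta)}$, then $u^\top A(x)u\ge\nu+b\delta^2x(\eta-\omega)$;*
2. *for all $x\in(0,1)$, $u^\top A(x)u\le\nu+b\delta^2x\big(\eta+\omega-q(u)^2/16\big)$;*
3. *for all $x\in[0,\underline x]$, $u^\top A(x)u\le(1-1/C)\nu$.*

The construction starts from isotropic data, for which all directions are tied, and perturbs them. Let $Z$ be a matrix, generally nonsymmetric, whose eigenspaces are the $V_\beta$. The two covariances carry $Z+Z^\top$ and $Z^\top Z$, and the curvature of the scalar likelihood completes the square $\|(\xi I-Z)u\|^2$, where $\xi$ encodes the strength. Maximizing the likelihood then amounts to finding many mutually orthogonal eigenvectors of $Z$.

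When $\nu=0$, only directions close to these eigenvectors have positive gain. This gives the following bound.

**Theorem 2 (Hardness below the threshold).** *Fix a profile, a floor $\lambda_0<\lambda_c$ and $\epsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_k(\lambda_0)$ within $k^{1-\epsilon}$. This holds with $k=d$, and even if the returned matrix may violate the floor.*

The exponent is the largest one can expect. By (1), the best single factor has gain at least $\mathrm{OPT}_k(\lambda_0)/k$, and finding it is a one-dimensional search over the top eigenvalue of $A(x)$.

The optimal gain in Theorem 2 is inverse polynomial in $d$. The next result has a gap proportional to $d$, and it applies however close the noise variances are.

**Theorem 3 (No approximation scheme).** *Fix a profile with at least two distinct variances and any floor $\lambda_0$. There is $\epsilon_0>0$ such that approximating $\mathrm{OPT}_k(\lambda_0)$ within a factor $1+\epsilon_0$, or within an additive error $\epsilon_0d$, is NP-hard. The same holds when all $k$ strengths are given and only the directions are optimized, with or without the constant terms $c(x_i)$ in (1).*

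The last statement covers the fixed-strength objective of Gilman et al. (2022) and Wang et al. (2023; 2026). Their positive results restrict the data, so there is no conflict.

Theorem 1 handles $\lambda_0=\lambda_c=0$, and Proposition 2 handles every other case with $\lambda_0\ge\lambda_c$. Together with Theorems 2 and 3, they give the classification.

**Theorem 4 (Approximability of the likelihood).** *Assume $\mathrm P\ne\mathrm{NP}$, and fix a profile with at least two distinct variances and a floor $\lambda_0$.*

1. *If $\lambda_0\ge\lambda_c$, the problem has a constant-factor approximation but no polynomial-time approximation scheme.*
2. *If $\lambda_0<\lambda_c$, it has no $k^{1-\epsilon}$-approximation for any $\epsilon>0$.*

*In particular, ordinary maximum likelihood has a constant-factor approximation if and only if $\kappa\le1$.*

**Example 1.** Take two groups of equal size with variances $1$ and $1/t$, where $t>1$. Then $\kappa=(t-1)^2/2$, which exceeds one exactly when $t>1+\sqrt2$. For $t=2$, maximum likelihood has a $(4+\epsilon)$-approximation. For $t=3$, it is hard within $k^{1-\epsilon}$. For $t=10$, one finds $\lambda_c\approx1.3$, so the hard range includes factors stronger than the noise in either group.

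## 4 Models with Unknown Noise Variances

When the variances are estimated, as in Hong et al. (2021), the gain becomes

$$\widehat\Phi(F)=\sup_{v'>0}\mathcal L(F,v')-\sup_{v'>0}\mathcal L(0,v').$$

The data can now force the fitted variances into the hard regime.

**Proposition 4 (Hardness with estimated variances).** *Fix the proportions of $L\ge2$ groups and $\epsilon>0$. It is NP-hard to approximate $\sup_{F\in\mathbb R^{d\times k}}\widehat\Phi(F)$ within $k^{1-\epsilon}$.*

## Conclusion

We have classified the worst-case approximability of heteroscedastic probabilistic PCA for every fixed profile and every floor on the strengths. A constant factor is attainable at and above the critical strength. Below it, efficient algorithms cannot improve much on fitting a single factor. The best constant in the tractable regime remains open. For $\lambda_0=0$ and $0<\kappa\le1$, it lies between a profile-dependent $1+\epsilon_0$ and $4$. We also do not know whether the constant in Proposition 2 can be made independent of the profile and the floor.

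# Supplementary Materials

The lower bounds use three published results.

**Fact 1** (Håstad, 1999; Zuckerman, 2007). For every $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $d$-vertex graphs with independence number at least $d^{1-\epsilon}$ from those with independence number at most $d^\epsilon$.

**Fact 2** (Petrank, 1994; Feige et al., 2002). There is $\epsilon_1>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\epsilon_1$ fraction of the edges monochromatic.

**Fact 3** (Property (T); see Bekka et al., 2008). There is $C_0$ such that, in every orthogonal representation of $\mathrm{SL}_3(\mathbb Z)$, every vector $w$ is within $C_0\max_s\|sw-w\|$ of the invariant subspace. Here $s$ ranges over the six generators $I+e_ie_j^\top$, $i\ne j$.

Our reductions output the matrices $S_g$, but they could equally output rational samples. Choose polynomially large group sizes $n_g$ in the required proportions and take a rational $LDL^\top$ factorization of $n_gS_g$. Write each pivot $p/p'=pp'/p'^2$ as a sum of rational squares, using the binary expansion of $pp'$. Then pad with zero samples.

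## Proof of Proposition 1

For $x=\lambda/(1+\lambda)$,

$$\frac1{v_g}-\frac1{\lambda+v_g}=\frac1{v_g^2}\cdot\frac{x}{1+a_gx},\qquad 1+\frac\lambda{v_g}=\frac{1+a_gx}{1-x}.$$

Evaluating $\mathcal L$ in an eigenbasis of $FF^\top$ gives (1). Next,

$$c''(x)=\frac1{(1-x)^2}-\sum_g\frac{\pi_ga_g^2}{(1+a_gx)^2}\ \ge\ 1+2x-\kappa,\tag{2}$$

and both $c'$ and $c'''$ are positive. Since $m(x)=\int_0^1c'(tx)\,dt$, both $m$ and $m''$ are positive. Also $m(x)\to\infty$ as $x\to1$, so the minimizer exists and is unique. It equals zero exactly when $m'(0)=(1-\kappa)/2\ge0$. ∎

## Proof of Theorem 1

We first reduce to the grid. Since $m$ is convex, $\bar m(x)=\max\{m(x),m(0)\}$ is convex and nondecreasing. Hence $\bar c(x)=x\bar m(x)$ is convex, with $\bar c(0)=0$. Moreover,

$$\frac{\bar A(x)}x=\sum_g\frac{T_g}{1+a_gx}-\bar m(x)I$$

is nonincreasing in the semidefinite order. Integrating (2) twice gives $c'(0)x-c(x)\le(\kappa-1)x^2/2-x^3/3$. Therefore

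$$0\le\bar c-c\le\Delta:=(\kappa-1)_+^3/6.$$

Take any competitor $F^*$ and express its gain by (1). Replacing $A$ by $\bar A$ loses at most $k\Delta$. Discard the nonpositive terms. Discard also the terms with $x_i<\min\mathcal G$, whose sum is at most $\zeta$. Round the remaining $x_i$ down to the grid. By monotonicity of $\bar A(x)/x$, each term keeps at least a $1/(1+\epsilon)$ fraction of its value.

We obtain at most $k$ orthonormal vectors $u_i$ and points $x_i^*\in\mathcal G$ with

$$G:=\sum_iu_i^\top\bar A(x_i^*)u_i\ \ge\ \frac{\Phi(F^*)-k\Delta-\zeta}{1+\epsilon}.\tag{3}$$

**Lemma 1.** *The algorithm satisfies $B_k\prec I$ and $\sum_jz_j^\top\bar A(x_j)z_j\ge G/4$.*

*Proof.* For $0\preceq B\prec sI$ of rank at most $k$, define

$$\Psi(s,B)=\mathrm{Tr}_k\big((sI-B)^{-1}\big)=\mathrm{Tr}\big((sI-B)^{-1}\big)-\frac{d-k}s.$$

We prove by induction that $B_j\prec s_jI$ and $\Psi(s_j,B_j)\le2k$. Both hold for $j=0$.

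Let $b_1,\dots,b_k$ be the largest eigenvalues of $B_{j-1}$, and put $\sigma=\mathrm{Tr}_k(R_j^2)/(2k)$. Then

$$\Psi(s_{j-1},B_{j-1})-\Psi(s_j,B_{j-1})=\frac1{2k}\sum_{i=1}^k\frac1{(s_{j-1}-b_i)(s_j-b_i)}\ge\sigma.$$

The constraint on $z_j$ reads $z_j^\top R_jz_j+z_j^\top R_j^2z_j/\sigma\le1$. It implies $z_j^\top R_jz_j<1$, so $B_j\prec s_jI$. By the Sherman–Morrison formula,

$$\Psi(s_j,B_j)-\Psi(s_j,B_{j-1})=\frac{z_j^\top R_j^2z_j}{1-z_j^\top R_jz_j}\le\sigma.$$

This completes the induction, and $s_k=1$ gives $B_k\prec I$.

Since the $u_i$ are orthonormal, $\sum_iu_i^\top K_ju_i\le\mathrm{Tr}_k(R_j)+2k\le4k$. Let $\theta_j\ge0$ be the maximum attained in round $j$. Then $\bar A(x)\preceq\theta_jK_j$ for every $x\in\mathcal G$, and hence $G\le4k\theta_j$. Summing over $j$ proves the lemma. ∎

**Lemma 2.** *The output satisfies $\Phi(F)\ge\sum_jz_j^\top\bar A(x_j)z_j$.*

*Proof.* Put $Y=[z_1,\dots,z_k]$ and $D=\mathrm{diag}(x_1,\dots,x_k)$. Then $X=YDY^\top\prec I$ has rank at most $k$, so $F$ exists. By (1),

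$$\Phi(F)=\sum_g\mathrm{Tr}\big(T_gX(I+a_gX)^{-1}\big)-\mathrm{Tr}\,c(X).$$

Lemma 1 gives $Y^\top Y\preceq I$. Consequently,

$$X(I+a_gX)^{-1}=Y(D^{-1}+a_gY^\top Y)^{-1}Y^\top\succeq\sum_j\frac{x_j}{1+a_gx_j}z_jz_j^\top.$$

If $e$ is a unit eigenvector of $X$, its eigenvalue is $\sum_jx_j(e^\top z_j)^2$, and $\sum_j(e^\top z_j)^2\le1$. Apply Jensen's inequality to $\bar c$, placing the remaining weight at zero, and sum over an eigenbasis. This gives

$$\mathrm{Tr}\,c(X)\le\mathrm{Tr}\,\bar c(X)\le\sum_j\bar c(x_j)\|z_j\|^2.$$

Since $T_g\succeq0$, the two inequalities prove the claim. ∎

The lemmas and (3) give the stated bound with $\zeta/4$ in place of $\zeta$. The remaining tolerance covers numerical error. Indeed, $I\preceq K_j\preceq4kI$, so each eigenvalue problem can be solved to exponentially small error in polynomial time. Each $z_j$ can be rounded to a feasible vector with a fixed polynomial number of bits. Feasibility is all that the induction and Lemma 2 use. Finally, $X\preceq(1+\epsilon)^{-1}I$, so the last step can also be computed to the required accuracy. ∎

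## Proof of Proposition 2

The function $m$ is nondecreasing on $[x_c,1)$. Thus $A(x)/x\preceq A(x_0)/x_0$ for $x\ge x_0$. For a feasible $F$, every positive term in (1) therefore satisfies

$$0<u_i^\top A(x_i)u_i\le\frac{x_i}{x_0}u_i^\top A(x_0)u_i\le\frac1{x_0}u_i^\top A(x_0)u_i.$$

Over at most $k$ orthonormal vectors, $\sum_iu_i^\top A(x_0)u_i$ is at most the sum of the positive values among the $k$ largest eigenvalues of $A(x_0)$. That sum is the gain of the proposed solution, and $1/x_0=1+1/\lambda_0$. ∎

## Proof of Proposition 3

Label the groups so that $v_2<1$, and set $T_g=0$ for $g\ge3$. The substitution $y=1/(1+a_2x)$ is a smooth decreasing bijection from $(0,1)$ onto $(v_2,1)$. Since $a_1=0$,

$$A(x)=x(T_1+yT_2)-c(x)I.$$

*The isotropic instance.* Put $\mu(y)=\nu/x+m(x)$. As a function of $x$, this has positive second derivative, and by admissibility its minimizer lies in $(x_0,1)$. Thus $\mu$ has a minimizer $y^*$ with $\mu(y^*)>0$ and $\mu''(y^*)>0$, and $\mu$ is monotone on either side of it. On a small interval around $y^*$, $\mu''$ is bounded below by a positive constant. Outside that interval, so is $\mu-\mu(y^*)$.

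Choose a rational $\bar y>y^*$ close to $y^*$, with corresponding point $\bar x>x_0$. Let $t_1+t_2y$ be the tangent to $\mu$ at $\bar y$. As $\bar y\downarrow y^*$, this tangent converges uniformly to the constant $\mu(y^*)$. We may therefore fix $\bar y$ so that $t_1,t_2>0$ and, for some $\gamma>0$,

$$h(y):=\mu(y)-t_1-t_2y\ \ge\ \gamma(y-\bar y)^2\qquad\text{on }(v_2,1).\tag{4}$$

Set $b=h''(\bar y)/2\ge\gamma$ and $\underline x=\bar x/2$. Near $\bar y$,

$$h(y)=b(y-\bar y)^2+O(|y-\bar y|^3).\tag{5}$$

*The nonsymmetric matrix.* Let $D=\mathrm{diag}(I,2I,\dots,rI)$, with the block sizes of $\Gamma$, and put $Z=WDW^{-1}$. Then $Zu=\beta u$ for $u\in V_\beta$. Since $\|W\|\le\sqrt{3/2}$ and $\|W^{-1}\|\le\sqrt2$, we have $\|Z\|\le2r$.

For real $\xi$, let $\beta\in\{1,\dots,r\}$ be nearest to $\xi$. Every other index is at distance at least $1/2$ from $\xi$. Hence the part of $W^{-1}u$ outside block $\beta$ has norm at most $2\|(\xi I-D)W^{-1}u\|\le2\sqrt2\,\|(\xi I-Z)u\|$. Multiplying by $W$ gives

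$$q(u)\le4\|(\xi I-Z)u\|.\tag{6}$$

*The perturbation.* Define

$$T_1=t_1I+b\big[\eta\delta^2I-\delta\bar y(Z+Z^\top)-\delta^2Z^\top Z\big],\qquad T_2=t_2I+b\delta(Z+Z^\top).$$

Write $y=\bar y+\delta\xi$. Using $x(t_1+t_2y)-c(x)=\nu-xh(y)$, we obtain, for unit $u$,

$$\begin{aligned}E(u,x):=\frac{u^\top A(x)u-\nu}{b\delta^2x}&=\eta+2\xi\,u^\top Zu-\|Zu\|^2-\frac{h(y)}{b\delta^2}\\&=\eta-\|(\xi I-Z)u\|^2-\frac{h(y)-b\delta^2\xi^2}{b\delta^2}.\end{aligned}\tag{7}$$

Replace $T_1,T_2$ by rational symmetric matrices within $b\delta^2\omega/4$ in operator norm. This changes $E$ by at most $\omega/2$. It takes polynomial time, because $\Gamma$ is well conditioned and $t_1,t_2,b$ are explicit expressions in logarithms of rationals. We have $\|T_g-t_gI\|=O(\delta r)$ for $g=1,2$. For large $C$, both matrices are thus positive definite and $\|S_g\|\le C$.

*Items 1 and 2.* Put $\Lambda=5b/\gamma\ge5$. Suppose first that $|\xi|\le\Lambda r$. For large $C$, the corresponding $x$ lies in $(\max\{x_0,\underline x\},1)$. By (5), the last fraction in (7) is $O(\delta r^3)$, which is at most $\omega/2$ in absolute value. Including the rounding error,

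$$\big|E(u,x)-\eta+\|(\xi I-Z)u\|^2\big|\le\omega.$$

Let $x^{(\beta)}$ correspond to $\xi=\beta$. It is rational, and item 1 follows. Item 2 follows in this range from (6).

If $|\xi|>\Lambda r$, then (4) and the first line of (7) give

$$E(u,x)\le\eta+\omega+4r|\xi|-\frac\gamma b\xi^2\le\eta+\omega-1.$$

Since $q(u)\le1$, item 2 holds here too.

*Item 3.* For $0<x\le\underline x$, (4) bounds $h(y)$ below by a positive constant. For large $C$, the perturbation of $T_1+yT_2$ therefore has norm at most $h(y)/2$. Hence $u^\top A(x)u\le\nu-xh(y)/2$, which proves the claim when $\nu=0$. When $\nu>0$, the positive function $xh(y)$ tends to $\nu$ as $x\to0$. It is thus bounded away from zero on $(0,\underline x]$, and the claim follows after increasing $C$. Finally, $A(0)=0$. ∎

## Proof of Theorem 2

Since $\lambda_0<\lambda_c$, the variances are not all equal and $\nu=0$ is admissible. Take a graph on $d$ vertices with adjacency matrix $H$ and independence number $\alpha$. Set $k=r=d$, and apply Proposition 3 with blocks of size one and

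$$\Gamma=I+\frac H{2d},\qquad\omega=\frac1{(50d)^2},\qquad\eta=2\omega,\qquad\delta=\frac{\omega}{Cd^3}.$$

Put $\tau=b\delta^2\omega$, which is inverse polynomial in $d$. The columns $w_i$ of $W$ are unit vectors. For $i\ne j$, their inner product is $1/(2d)$ on edges and zero otherwise.

The columns indexed by an independent set are orthonormal. Give $w_i$ the strength corresponding to $x^{(i)}$. This respects the floor, and by item 1 each column contributes at least $\underline x\tau$.

Conversely, consider any $F$. By item 2, each term in (1) is at most $3\tau$, and a positive term requires $q(u)^2<48\omega$. A unit vector at distance $s$ from a line is within $\sqrt2s$ of a unit vector on that line. Thus the direction of each positive term is within $10\sqrt\omega$ of some $\pm w_i$.

If two orthogonal directions are assigned to $i$ and $j$ in this way, then

$$|w_i^\top w_j|\le20\sqrt\omega<\frac1{2d}.$$

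So $i$ and $j$ are distinct and nonadjacent, and there are at most $\alpha$ positive terms. We conclude that

$$\underline x\,\tau\alpha\ \le\ \mathrm{OPT}_k(\lambda_0)\ \le\ \mathrm{OPT}_k(0)\ \le\ 3\tau\alpha.\tag{8}$$

We may assume $\epsilon<1$. Apply Fact 1 with $\epsilon/3$. By (8), the optimal gains in its two cases differ by a factor of at least $(\underline x/3)d^{1-2\epsilon/3}$. For large $d$ this exceeds $2d^{1-\epsilon}$. A $d^{1-\epsilon}$-approximation, run with $\zeta\le\tau$, would therefore distinguish the cases. The upper bound in (8) covers every $F$, so violating the floor does not help. ∎

## Proof of Theorem 3

To obtain a constant gap, we need a system with a constant number of subspaces. Their dimensions are then large, and we must prevent a solution from mixing different vertices within one subspace. The next lemma does this.

**Lemma 3.** *There is $\theta\in(0,1)$ for which it is NP-hard, given a system of $27$ subspaces of common dimension $N$, to distinguish the following cases.*

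- *Yes: there are $9N$ orthonormal vectors, with $N/3$ of them in each $V_\beta$.*
- *No: every family of $9N$ orthonormal vectors satisfies $\sum_iq(u_i)^2\ge\theta^2N$.*

*Proof.* Take three disjoint copies of a graph from Fact 2. This preserves the gap. In the colorable case, rotating the colors between copies gives three color classes of equal size. Let $H$ be the resulting adjacency matrix and $n_H$ its order, which we may assume large.

Choose a prime $p\in[n_H,2n_H]$. Put $\ell=p^2+p+1$ and $N=\ell n_H$. The group $\mathrm{SL}_3(\mathbb Z)$ acts 2-transitively on the $\ell$ points of the projective plane over $\mathbb F_p$. Let $G_2,\dots,G_7$ be the permutation matrices of its six generators, each tensored with $I_{n_H}$.

Take a Sylvester–Hadamard matrix whose order lies in $(\ell/2,\ell]$. Assign a distinct row to each vertex $i$, and pad it with ones to obtain $h_i\in\{\pm1\}^\ell$. Then $\|h_i-h_{i'}\|^2\ge\ell$ for $i\ne i'$. Put

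$$G_8=\sum_i\mathrm{diag}(h_i)\otimes e_ie_i^\top.$$

Index the blocks by $(s,j)\in\{0,\dots,8\}\times\{1,2,3\}$. Define a symmetric matrix $M$ by the following blocks and their transposes, with all other blocks zero:

$$\begin{aligned}M_{(s,j),(s,j')}&=I&&(j\ne j'),\\M_{(0,j),(s,j')}&=I&&(s\ge1,\ j\ne j'),\\M_{(1,j),(s,j')}&=G_s&&(s\ge2,\ j\ne j'),\\M_{(0,j),(1,j)}&=I_\ell\otimes H/5.\end{aligned}$$

Every block has norm at most one, so $\|M\|\le26$. Hence $\Gamma=I+M/52$ is a subspace system.

*Colorable graphs.* From $W_{(s,j)}$, select the columns whose vertex has color $j$. The matrices $I$ and $G_s$ have no entries between different vertices, and $H$ has none within a color class. The selected columns are therefore orthonormal, with $N/3$ in each block.

*Graphs far from colorable.* Suppose that $9N$ orthonormal vectors satisfy $\sum_iq(u_i)^2<\theta^2N$. We construct a coloring with few monochromatic edges. All implied constants below are absolute. Write $|B|=\|B\|_F/\sqrt N$.

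Assign each vector to a nearest subspace, and let $U_\beta$ have as columns the vectors assigned to $V_\beta$. Put

$$Y_\beta=W_\beta^\top U_\beta,\qquad P_\beta=Y_\beta Y_\beta^\top.$$

Then $0\preceq P_\beta\preceq I$ and $\sum_\beta\mathrm{Tr}(P_\beta)\ge(9-\theta^2)N$. Since $|U_\beta-W_\beta Y_\beta|\le\theta$,

$$|Y_\beta^\top\Gamma_{\beta\beta'}Y_{\beta'}-U_\beta^\top U_{\beta'}|\le2\theta.$$

Multiplying by $Y_\beta$ on the left and $Y_{\beta'}^\top$ on the right yields

$$|P_\beta^2-P_\beta|=O(\theta),\qquad|P_\beta M_{\beta\beta'}P_{\beta'}|=O(\theta).\tag{9}$$

Let $Q_s=\sum_jP_{(s,j)}$. By (9), $|Q_s^2-Q_s|=O(\theta)$, and so

$$\sum_s|I-Q_s|^2=9-\frac1N\sum_s\mathrm{Tr}(Q_s)+\frac1N\sum_s\mathrm{Tr}(Q_s^2-Q_s)=O(\theta).$$

Write $B\approx B'$ when $|B-B'|=O(\sqrt\theta+\ell^{-1/2})$. This relation is preserved under multiplication by matrices of bounded operator norm. We have just shown that $Q_s\approx I$.

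Suppose that $M_{(s,j),(s',j')}=G$ for all $j\ne j'$. Then (9) gives

$$P_{(s,j)}G\approx P_{(s,j)}GQ_{s'}\approx P_{(s,j)}GP_{(s',j)}\approx Q_sGP_{(s',j)}\approx GP_{(s',j)}.$$

Taking $s=0$ shows that every $P_{(s',j)}$ is close to $P_j:=P_{(0,j)}$. Taking $s=1$, and using the last family of blocks of $M$, we obtain

$$\sum_jP_j\approx I,\qquad P_jG_s\approx G_sP_j\quad(2\le s\le8),\qquad P_j(I_\ell\otimes H)P_j\approx0.\tag{10}$$

Apply Fact 3 to the action of $\mathrm{SL}_3(\mathbb Z)$ on $N\times N$ matrices by conjugation. It gives $P_j\approx\bar P_j$, where $\bar P_j$ is the average of $P_j$ over the finite image of the group.

By 2-transitivity, the $\ell\times\ell$ matrices commuting with this action are spanned by $I$ and $\Pi=\mathbf 1\mathbf 1^\top/\ell$. Hence

$$\bar P_j=(I-\Pi)\otimes X_j+\Pi\otimes X_j',\qquad0\preceq X_j,X_j'\preceq I.$$

Because $|\Pi\otimes(X_j'-X_j)|\le\ell^{-1/2}$, we have $P_j\approx I_\ell\otimes X_j$. Furthermore,

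$$\big|(I_\ell\otimes X_j)G_8-G_8(I_\ell\otimes X_j)\big|^2=\frac1N\sum_{i\ne i'}(X_j)_{ii'}^2\|h_i-h_{i'}\|^2\ge\frac1{n_H}\sum_{i\ne i'}(X_j)_{ii'}^2.$$

By (10), $P_j$ is therefore close to $I_\ell$ tensored with the diagonal part of $X_j$. Write $f_j(i)=(X_j)_{ii}\in[0,1]$. The first and last relations in (10) become

$$\sum_i\Big(1-\sum_jf_j(i)\Big)^2+\sum_j\sum_{\{i,i'\}\text{ an edge}}f_j(i)^2f_j(i')^2=O\big((\theta+1/\ell)n_H\big).$$

Color vertex $i$ by an index maximizing $f_j(i)$. By the first sum, this maximum is at least $1/6$ for all but $O((\theta+1/\ell)n_H)$ vertices. Each exceptional vertex meets five edges. Every other monochromatic edge contributes at least $6^{-4}$ to the second sum.

The fraction of monochromatic edges is thus $O(\theta+1/\ell)$. For a small constant $\theta$ and large $n_H$, this is less than $\epsilon_1$, a contradiction. ∎

Now fix an admissible $\nu>0$. Apply Proposition 3 to the system of Lemma 3, with $d=27N$, $k=9N$, $\eta=0$ and a fixed positive rational $\omega\le\underline x\theta^2/576$. Choose a fixed permitted $\delta$ with $b\delta^2\le\nu/C$.

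In the Yes case, item 1 gives a feasible $F$ with

$$\Phi(F)\ge k(\nu-b\delta^2\omega).$$

In the No case, write any $F$ with exactly $k$ orthonormal directions, allowing $x_i=0$. Use item 2 for $x_i>\underline x$ and item 3 otherwise. Each term of (1) is then at most $\nu+b\delta^2(\omega-\underline x\,q(u_i)^2/16)$. Since $\sum_iq(u_i)^2\ge\theta^2k/9$,

$$\Phi(F)\le k(\nu-3b\delta^2\omega).$$

The two bounds are positive and differ by a fixed multiple of $k=d/3$. This proves the multiplicative and additive claims.

The Yes solution uses each $x^{(\beta)}$ exactly $N/3$ times, so its strengths can be supplied in advance. The No bound holds for all strengths. Omitting the terms $c(x_i)$ adds the same $O(k)$ quantity to both bounds, which preserves a constant ratio. ∎

## Proof of Proposition 4

Choose rational variances $v$ with $\kappa>1$. Take the instance of Theorem 2 with $\lambda_0=0$, for a graph on $k$ vertices. Append $D>k$ coordinates by replacing $S_g$ with $S_g\oplus v_gI_D$, and keep the rank bound $k$.

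We first check that (8) still holds with the variances fixed at $v$. On the new coordinates, $A(x)$ acts as the scalar

$$\phi(x)=\sum_g\pi_g\Big[\frac\lambda{\lambda+v_g}-\log\Big(1+\frac\lambda{v_g}\Big)\Big],\qquad\lambda=\frac x{1-x}.$$

This function vanishes at zero and is strictly decreasing. So each term of (1) is still at most $3\tau$.

Suppose that the term with direction $u=(u',u'')$ is positive. Then the contribution of $u'$ is positive. As before, $u'/\|u'\|$ is within $10\sqrt\omega$ of some $\pm w_i$, and item 3 gives $x>\underline x$. Thus $|\phi(\underline x)|\,\|u''\|^2\le3b\delta^2\omega$, which implies $\|u''\|^2\le\omega$ for large $k$. It follows that $u$ is within $12\sqrt\omega$ of $(\pm w_i,0)$. Since $24\sqrt\omega<1/(2k)$, the proof of (8) applies unchanged.

Next we bound the benefit of changing the variances to $v'_g=v_ge^{t_g}$. For any $F$, the new coordinates contain a subspace of dimension $D-k$ orthogonal to its columns. Extend an orthonormal basis of this subspace to an eigenbasis of $FF^\top$.

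Each of these $D-k$ directions changes $\mathcal L$ by

$$-\sum_g\pi_g(t_g+e^{-t_g}-1)\le-\frac13\sum_g\pi_g\min\{t_g^2,|t_g|\}.$$

Consider one of the other $2k$ directions $u$, with eigenvalue $\lambda$, and put $\sigma_g=u^\top S_gu$. It changes $\mathcal L$ by

$$\sum_g\pi_g\Big[\log\frac{\lambda+v_g}{\lambda+v_g'}+\frac{\sigma_g}{\lambda+v_g}-\frac{\sigma_g}{\lambda+v_g'}\Big]\le\sum_g\pi_g\Big(1+\frac{\sigma_g}{v_g}\Big)|t_g|.$$

The $\sigma_g$ are bounded by a constant. Hence there is a constant $C'$ such that, whenever $D-k\ge3C'k$,

$$0\le\sup_{v'}\mathcal L(F,v')-\mathcal L(F,v)\le\sup_t\Big[C'k|t|-\frac{D-k}3\min\{t^2,|t|\}\Big]\le\frac{3C'^2k^2}{4(D-k)}.$$

This holds for every $F$, including $F=0$. As $\tau$ is inverse polynomial in $k$, a polynomially large $D$ ensures $|\widehat\Phi(F)-\Phi(F)|\le\underline x\tau/2$ for all $F$. Together with (8) and $\alpha\ge1$, this gives

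$$\tfrac12\underline x\,\tau\alpha\le\sup_F\widehat\Phi(F)\le4\tau\alpha.$$

Fact 1 now yields the claim, as in the proof of Theorem 2. ∎
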